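# Tuning Gradient Sparsity Is Asymptotically Free: Minimax Training-Time Regret from Loss Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with gradient sparsification, the training time depends on the number $k$ of transmitted elements in a way that is unknown beforehand. Han, Wang and Leung posed the choice of $k$ as an online learning problem. Their guarantee needs convex costs, one value of $k$ that is optimal throughout training, and a free oracle for the sign of the derivative. We remove all three requirements and charge for every trial run. Given $K$ arbitrary training procedures, our algorithm only compares losses, and it reaches the target in expected time $T+O((cK)^{1/3}T^{2/3}+cK)$. In the model of Han et al., $T$ is at most the training time of the best candidate and $c$ is the duration of a round. For general stochastic procedures, $T$ is the best time bound indexed by the loss and $c$ is a restart allowance. A matching lower bound determines the minimax regret up to an absolute constant. We also match the best schedule with $S$ stages, with regret that is optimal up to a logarithm. In contrast, every deterministic tuner, and every tuner that never returns to a checkpoint, can lose a factor of order $K$.

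**Index Terms:** Algorithm portfolios, federated learning, gradient sparsification, hyperparameter tuning, online learning

## I. Introduction

An FL system divides its time between local computation and communication. Gradient sparsification (GS) controls this division by transmitting only $k$ of the $D$ gradient elements in each round. A small $k$ gives short rounds, but more of them are needed. The right value depends on the network, the model and the data. Finding it by training once with each of $K$ candidates can cost far more than GS saves.

Han, Wang and Leung [1] proposed to learn $k$ within a single training process. Their key idea is to index cost by the loss: candidate $k$ needs time $\int_L^{L'}\tilde t(k,l)\,dl$ to lower the loss from $L'$ to $L$. They prove $O(\sqrt M)$ regret over $M$ rounds when the cost is convex in $k$, has the same minimizer at every loss, and comes with an estimate of its derivative sign that is correct on average. The time spent on that estimate is not counted.

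Without these conditions, the learner does not observe its reward. It sees the loss decrease, but it does not know how much time that decrease is worth. The conversion changes during training and differs between candidates. Two questions therefore remain: 1) Can one process match the training time of the best candidate, with leading constant one, when the costs have no known structure? 2) What is the smallest possible overhead when all trials are paid for? Our contributions are as follows.

1. We relax the integral model of [1] to an inequality on expected hitting times, called a *clock*. It allows stochastic gradients, non-monotone losses and residual buffers. We exhibit a clock for the fairness-aware bidirectional top-$k$ method (FAB-top-$k$) of [1] on non-i.i.d. data.
2. We give a comparison-based algorithm with expected time $T+O((cK)^{1/3}T^{2/3}+cK)$. It knows neither $T$ nor the clock. Only one candidate needs to have a clock, and the others may stall or diverge.
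3. We extend the guarantee to schedules, so the best $k$ may change during training.
4. We prove a matching lower bound, already for deterministic instances of the integral model. We also show that both randomization and returning to checkpoints are necessary.

The algorithm treats candidates as black boxes. They may therefore also be step sizes, batch sizes, aggregation periods or different optimizers.

## II. Related Work

Much of the work on adaptive communication optimizes a surrogate for training time, such as a convergence bound [2], a descent bound per unit of communication [3], or the total compression error [4]. Hegde et al. [5] obtain asymptotically optimal wall-clock time under varying congestion, using a given function that relates compression to the required number of rounds. The closest work is [1]. Its rate is smaller than ours because of its additional assumptions, and Theorem 3 shows that this rate cannot survive their removal.

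Population-based training [6] tunes hyperparameters by copying good checkpoints. Its variant PB2 [7] has a regret bound under a Gaussian-process model of the score improvements. Richman and Wüthrich [8] study repeated tournaments from a shared checkpoint empirically. For procedures that cannot share progress, the optimal competitive ratio is linear in $K$ [9]. In evolutionary computation, operator selection attains the optimal leading constant on particular benchmark functions [10]–[12]. We know of no earlier method that attains leading constant one for arbitrary procedures with an unknown progress scale.

Online algorithms for metrical task systems can be combined with ratio $1+o(1)$ [13]. With bandit access, Coşa and Eliáš [14] obtain regret $O(\mathrm{OPT}^{2/3})$, which is tight up to logarithms. The same exponent occurs for bandits with memory or switching costs [15], [16]. In those models the learner observes numerical costs in the units of the regret. Here it does not, and Proposition 4 shows that running a bandit algorithm on the observed loss decreases cannot work.

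We use several known ideas. These are randomized winners of pairwise comparisons [17], uniform randomization to relate winning probabilities to expectations [18], occasional paid observations [19], the square-root potential for bandits [20], and fixed-share updates [21]. The lower bound uses a Ramsey reduction in the style of [22]. The main new ingredients are the duel inequality (Proposition 3), its conversion into training time (Lemma 1), and the information bound in Appendix F.

**Roadmap:** Section III defines the model and the benchmark. Section IV presents the algorithms and their regret. Section V gives the lower bounds, and Section VI concludes. Proofs are in the appendix.

## III. Training Time of a Candidate

### A. Preliminaries

A *checkpoint* $w$ is a stored model with an observable loss $L(w)$, for example the average loss on fixed samples held by the clients. Training starts at loss $L_0$, and the target is a loss of at most $\psi<L_0$.

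There are $K\ge2$ candidates. A *run* of candidate $k$ from $w$ is a possibly random sequence of rounds, with finitely many in any bounded time. Each round takes some time and produces a checkpoint together with its loss. Residuals and other auxiliary variables are initialized when the run starts. Given the past, the law of a new run depends only on $(k,w)$. Its *loss curve* $Y(u)$ is the lowest loss it has seen by time $u$, including $L(w)$.

A *tuner* executes one run at a time. It may stop that run at any moment and start another from any checkpoint obtained so far. It observes only losses and times. We write $\tau$ for its total time, including all discarded runs, until it obtains a loss of at most $\psi$.

The *integral model* of [1] is the special case in which every round of candidate $k$ lasts $\gamma_k$ and lowers the loss from some $L'$ to some $L$ satisfying
$$\int_L^{L'}\tilde t(k,l)\,dl=\gamma_k ,\tag{1}$$
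for an unknown function $\tilde t\ge0$. In this model, $\tau_k$ denotes the training time with $k$ held fixed, and $\tau^*:=\min_k\tau_k$.

### B. Clocks

For $\psi<l\le L(w)\le L_0$, let $h_k(w,l)$ be the expected time until a run of $k$ from $w$ has loss strictly below $l$.

**Definition 1 (Clock).** A *clock with slack $c>0$* for candidate $k$ is a nondecreasing function $V:(-\infty,L_0]\to[0,\infty)$ that vanishes on $(-\infty,\psi]$ and satisfies
$$h_k(w,l)\le V(L(w))-V(l)+c\tag{2}$$
whenever $\psi<l\le L(w)\le L_0$. Let $T_k(c)$ be the infimum of $V(L_0)$ over such clocks, and let $T(c):=\min_kT_k(c)$.

**Proposition 1 (Meaning of the benchmark).**

a) We have
$$T_k(c)=\sup\sum_i\big(h_k(w_i,l_i)-c\big),$$
where the supremum is over finite, possibly empty, chains $L_0\ge L(w_1)\ge l_1\ge L(w_2)\ge l_2\ge\dots>\psi$. When this value is finite, some clock attains it.

b) Let $F$ be nondecreasing, and nonnegative above $\psi$. Suppose that in every round of $k$ starting above $\psi$, the decrease of $F(L)$ is at most $c$, and its conditional mean is at least the conditional mean duration of the round. Then $F$, set to zero at and below $\psi$, is a clock with slack $c$.

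c) In the integral model, $T_k(\gamma_k)\le\int_\psi^{L_0}\tilde t(k,l)\,dl\le\tau_k$.

By a), $T_k(c)$ is the training time of $k$ when it may be repeatedly restarted from other models that are at least as good as the level it has passed, with an allowance of $c$ per start. By b), drift arguments in terms of the loss [23] bound this quantity.

Part b) also covers the stochastic form of Assumption 1 of [1], in which the loss is a Markov chain. Let $F(l)$ be the expected remaining training time from loss $l$. If $F$ is nondecreasing and no round lowers it by more than $c$, then $T_k(c)$ is at most the actual expected training time.

### C. A Clock for FAB-top-$k$

A clock does not require the loss to determine the future of training. We illustrate this for FAB-top-$k$ with $N$ clients, $N\le k\le D$, and $L$ equal to the weighted average of the local losses.

In each round, every client adds a stochastic gradient to its residual. Part of that residual is then removed, including its $\lfloor k/N\rfloor$ entries of largest magnitude. The model moves by $-\eta$ times the weighted average of the removed parts.

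**Proposition 2.** Suppose that $L$ is $\beta$-smooth and that the local stochastic gradients are unbiased with norm at most $G$. Suppose also that $\|\nabla L(w)\|\ge g(L(w))$ for a nondecreasing $g\ge0$. Put
$$\theta:=D/\lfloor k/N\rfloor,\qquad \xi:=3\eta\theta\beta G^2,\qquad\psi':=\psi-2\eta\theta G^2 .$$
If $g(\psi')^2>\xi$ and each round lasts $\gamma_k$, then
$$T_k(c)\le\frac{\gamma_k}{\eta}\int_\psi^{L_0}\frac{dl}{g(l)^2-\xi}\qquad\text{for}\quad c=\frac{3\gamma_k\theta G^2}{g(\psi')^2-\xi}.$$

The local distributions may differ arbitrarily, subject to the bound $G$. As $\eta\to0$, the slack stays bounded while the time bound grows as $1/\eta$.

## IV. Online Learning to Determine $k$

### A. Problem Formulation

**Definition 2 (Regret).** The regret of a tuner is $\mathbb E[\tau]-T(c)$. The minimax regret $R^*(H)$ is the infimum over tuners of the supremum of the regret over instances with $K$ candidates and $T(c)\le H$.

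Nothing is assumed about how the candidates relate to each other.

### B. Online Learning Based on Duels

*1) Scoring a duel:* Consider two runs of length $B$ from the same checkpoint, with loss curves $Y$ and $Y'$. For $u,v\in[0,1]$, define
$$I(u,v):=\mathbf 1[Y(Bu)<Y'(Bv)]+\tfrac12\mathbf 1[Y(Bu)=Y'(Bv)],\qquad\varphi(u):=\int_0^1I(u,v)\,dv .$$
Apart from ties and truncation at $B$, the second run needs time $B\varphi(u)$ to match what the first achieves in time $Bu$. Thus the second run supplies the missing conversion from loss to time. With the probability density $\rho(u):=2(1-u)$, whose mean is $1/3$, the *score* is
$$s(Y,Y'):=\int_0^1\rho(u)\big(\varphi(u)-u\big)\,du\ \in[-\tfrac13,\tfrac23].$$

**Proposition 3 (Duel inequality).** For any two loss curves, $s:=s(Y,Y')$ and $s':=s(Y',Y)$ satisfy
$$s+s'\ge\tfrac38(s^2+s'^2)\qquad\text{and}\qquad\frac1{1+s/3}+\frac1{1+s'/3}\le2 .\tag{3}$$

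A uniform density would give only $s+s'=0$. The decreasing density gives a quadratic surplus, which pays for the variance caused by holding duels rarely.

*2) Procedure:* The tuner keeps an incumbent checkpoint $w$ and positive numbers $z_1,\dots,z_K$ with $\sum_kz_k^{-2}=1$. It uses the distribution $p_k:=z_k^{-2}$. Initially $z_k=\sqrt K$.

> **Algorithm 1: One block with parameters $(B,\varepsilon)$**
>
> 1. Draw a leader $b\sim p$ and, independently, $X\sim\rho$.
> 2. Run $b$ from $w$ for time $BX$. Let $w^+$ be the best checkpoint of this *main run*, possibly $w$ itself.
> 3. Independently, select challenger $a$ with probability $\varepsilon/(\sqrt K z_a)$. With the remaining probability, select none.
> 4. If there is a challenger:
>    - Make fresh runs of $b$ and $a$ from $w$, each for time $B$, with curves $Y$ and $Y'$, respectively.
>    - Multiply $z_a$ by $r:=1+s(Y,Y')/3$.
>    - Add to every $z_k$ the unique $\nu>-\min_kz_k$ that restores $\sum_kz_k^{-2}=1$.
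> 5. Set $w\leftarrow w^+$.

Cauchy–Schwarz gives $\sum_a1/z_a\le\sqrt K$, so a duel takes place with probability at most $\varepsilon$.

> **Algorithm 2: Tuning with unknown training time**
>
> **Input:** a time unit $c_0>0$.
>
> For epochs $j=1,2,\dots$, reset every $z_k$ to $\sqrt K$ and execute $K4^j$ blocks with $B=c_02^j$ and $\varepsilon=2^{-j}$. Stop as soon as $L(w)\le\psi$.

*3) Regret analysis:* The following is our main upper bound.

**Theorem 1.** Let $c>0$ and $T:=T(c)<\infty$.

a) For $0<\varepsilon<1/3$, repeating Algorithm 1 with $B=c/\varepsilon$ gives
$$\mathbb E[\tau]\le\frac{1+6\varepsilon}{1-3\varepsilon}\Big(T+\frac{6cK}{\varepsilon^2}\Big).$$

b) With $\lambda:=1+c/c_0$ and an absolute constant $C$, Algorithm 2 gives
$$\mathbb E[\tau]\le T+C\big(\lambda(c_0K)^{1/3}T^{2/3}+\lambda^3c_0K\big).$$

Part b) holds for all $c$ simultaneously. When $c_0$ is within a constant factor of $c$, the regret is $O((cK)^{1/3}T^{2/3}+cK)$. The total time is then at most $(1+o(1))T$ for any number $K=o(T/c)$ of candidates.

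In the integral model, take $c_0=c=\gamma:=\max_k\gamma_k$. Proposition 1c) gives
$$\mathbb E[\tau]\le\tau^*+O\big((\gamma K)^{1/3}(\tau^*)^{2/3}+\gamma K\big)\tag{4}$$
for every cost function $\tilde t$.

### C. Extension to a Varying Optimum

An *$S$-stage schedule* consists of thresholds $L_0=\psi_0>\dots>\psi_S=\psi$ and candidates $k_1,\dots,k_S$. A clock for the schedule is defined as before, except that (2) is required for $k_i$ only when $\psi_i<l\le L(w)\le\psi_{i-1}$. Let $T^{(S)}(c)$ be the infimum of $V(L_0)$ over all such schedules and clocks. In the integral model, the proof of Proposition 1 shows that every schedule satisfies
$$T^{(S)}(\gamma)\le\sum_i\int_{\psi_i}^{\psi_{i-1}}\tilde t(k_i,l)\,dl .$$

> **Algorithm 3: Tracking a schedule**
>
> Start with uniform $p$ and repeat Algorithm 1 with two changes.
>
> 1. Select each challenger with probability $\varepsilon/K$.
> 2. After a duel, divide $p_a$ by $r$ and normalize $p$. Then replace each $p_k$ by $(1-\alpha)p_k+\alpha/K$, where $\alpha:=\varepsilon/K$.

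**Theorem 2.** For $0<\varepsilon\le1/42$ and $B=c/\varepsilon$, Algorithm 3 satisfies, for all $S$ simultaneously,
$$\mathbb E[\tau]\le(1+54\varepsilon)\Big(T^{(S)}(c)+\frac{4cSK}{\varepsilon^2}\ln\frac{K^2}{\varepsilon}\Big).$$

Given $S$ and a bound $H\ge T^{(S)}(c)$, put $\Lambda:=\ln(K+H/c)$ and $\varepsilon:=\min\{1/42,(cSK\Lambda/H)^{1/3}\}$. The regret against the best schedule is then
$$O\big((cSK\Lambda)^{1/3}H^{2/3}+cSK\Lambda\big).$$

### D. Implementation in FL

In FAB-top-$k$ all clients hold the same weights, so returning to a checkpoint requires no model transmission. Each client stores a constant number of models and sends one scalar per loss evaluation. When losses decrease along runs, a main run needs only one evaluation, at its end.

It is not necessary to use all $D$ sparsity degrees. Suppose that, in the integral model, increasing $k$ never shortens a round and never increases the number of rounds needed. For $\delta\in(0,1]$, group the degrees by $\lfloor\log_{1+\delta}(\gamma_k/\gamma_1)\rfloor$ and keep the largest in each group. Replacing $k$ by its representative increases $\tau_k$ by a factor of at most $1+\delta$. Hence (4) holds against all $D$ degrees with leading term $(1+\delta)\tau^*$ and
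$$K\le1+\log_{1+\delta}(\gamma_D/\gamma_1).$$

## V. Lower Bounds

The following results allow the tuner to use numerical loss values, to store every checkpoint, and to know $c$, $S$ and $H$.

**Theorem 3.** Fix $K\ge2$, $S\ge1$, $c>0$ and any randomized tuner.

a) For every $H\ge20cSK$, there is a deterministic instance of the integral model, with all rounds lasting $c$, on which some $S$-stage schedule has training time $\tau^\circ\in[T^{(S)}(c),H]$ and
$$\mathbb E[\tau]\ge\tau^\circ+\tfrac1{800}(cSK)^{1/3}H^{2/3}.$$

b) There is an instance with $T^{(S)}(c)=0$ and $\mathbb E[\tau]\ge cS(K+1)/2$.

When $H<20cK$, we have $(cK)^{1/3}H^{2/3}<8cK$. Theorems 1 and 3 therefore give, with absolute constants and for all $H\ge0$,
$$\boxed{R^*(H)=\Theta\big((cK)^{1/3}H^{2/3}+cK\big).}$$
They also show that Theorem 2 is optimal up to its logarithm.

For $S=1$, the instance in b) has a candidate that finishes in time $c$. Hence, if the slack may be as large as the training time, no tuner can avoid a factor of order $K$.

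**Proposition 4 (Necessary features).** Consider deterministic instances of the integral model with unit round times.

a) For every deterministic tuner and every $n$, some instance has $\tau\ge n$ and $\tau\ge K(\tau^*-1)$.

b) For every randomized tuner that always continues from its latest checkpoint, and every integer $M\ge1$, some instance has $\tau^*=M$ and $\mathbb E[\tau]\ge K\tau^*/2$.

Part a) covers deterministic tournament rules. Part b) covers bandit algorithms along a single trajectory, however their rewards are computed from the losses.

## VI. Conclusion

We have determined the minimax cost of choosing the sparsity degree, or any other training configuration, during training. For $T\ge cK$, it is an additive term of order $(cK)^{1/3}T^{2/3}$. Attaining it requires no convexity, derivative information or knowledge of the progress scale.

The results are theoretical, and the constants have not been optimized. They concern the monitored loss. Outside the integral and Markov models, the benchmark can exceed the time of an uninterrupted run, because it accounts for all checkpoints with a given loss. The lower bounds concern black-box tuners, so access to the gradients of a particular GS method may allow a smaller overhead.

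## Appendix

### A. Proof of Proposition 1

a) For any clock and any chain, (2) and monotonicity bound the sum by $V(L_0)$. Conversely, suppose the supremum is finite. Let $V(l)$ be the supremum over chains with $L(w_1)\le l$, including the empty chain. This function is nondecreasing and nonnegative, and it vanishes for $l\le\psi$. Prepending $(w,l)$ to such chains gives $V(L(w))\ge h_k(w,l)-c+V(l)$, which is (2).

b) Let $m^*$ be the first round that ends below $l$. Up to and including that round, $F(L)\ge F(l)-c$. Summing the drift condition shows that the first $\min\{m^*,m\}$ rounds have expected total duration at most $F(L(w))-F(l)+c$. Let $m\to\infty$.

c) Apply b) to $F(l)=\int_\psi^l\tilde t(k,x)\,dx$, which drops by exactly $\gamma_k$ in each round. Summing (1) over a complete run gives $F(L_0)\le\tau_k$. ∎

### B. Proof of Proposition 2

We use the virtual iterates of error-feedback analysis [24]. Removing the largest $\lfloor k/N\rfloor$ entries multiplies the norm of a vector by at most $\sqrt{1-1/\theta}\le1-1/(2\theta)$. By induction, every residual has norm at most $2\theta G$ at the end of each round.

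Let $e_m$ be the weighted average residual, and let $x_m:=w_m-\eta e_m$. Then $x_0=w$ and $x_{m+1}=x_m-\eta\hat g_m$, where $\|\hat g_m\|\le G$ and $\mathbb E_m\hat g_m=\nabla L(w_m)$. The loss is $G$-Lipschitz, so
$$\|x_m-w_m\|\le2\eta\theta G,\qquad|L(x_m)-L(w_m)|\le2\eta\theta G^2 .$$
Smoothness gives
$$\begin{aligned}\mathbb E_mL(x_{m+1})-L(x_m)&\le-\eta\|\nabla L(x_m)\|^2+2\eta^2\theta\beta G^2+\tfrac12\eta^2\beta G^2\\&\le-\eta\big(g(L(x_m))^2-\xi\big).\end{aligned}$$
Define
$$t(y):=\frac{\gamma_k}{\eta\,(g(\max\{y,\psi'\})^2-\xi)},\qquad F(l):=\int_\psi^lt(y)\,dy .$$
Since $t$ is positive and nonincreasing, $F$ is increasing and concave.

Fix $l\in(\psi,L(w)]$, and let $m^*$ be the first index with $L(w_m)<l$. For $m<m^*$ we have $L(x_m)\ge\psi'$, so concavity gives
$$\mathbb E_mF(L(x_{m+1}))\le F(L(x_m))-\gamma_k .$$
For $m\le m^*$ we have $L(x_m)\ge l-2\eta\theta G^2-\eta G^2$. Therefore
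$$F(L(x_m))\ge F(l)-3\eta\theta G^2t(\psi')=F(l)-c .$$
Summing up to $\min\{m^*,m\}$ and letting $m\to\infty$ yields $\gamma_k\mathbb E[m^*]\le F(L(w))-F(l)+c$. Thus $\max\{F,0\}$ is a clock. ∎

### C. Proof of Proposition 3

Put $f(u,v):=I(u,v)-\mathbf 1[v<u]$. Then $f\in[0,1]$ for $v>u$ and $f\in[-1,0]$ for $v<u$. The reverse comparison at the same pair of times has value $1-I(u,v)$. Hence
$$s=\iint\rho(u)f\,du\,dv,\qquad s'=-\iint\rho(v)f\,du\,dv,$$
and so
$$s+s'=2\iint|v-u|\,|f(u,v)|\,du\,dv .$$

Fix $u$. Let $m_+$ and $m_-$ be the integrals of $|f(u,\cdot)|$ over $v>u$ and $v<u$, so that $\varphi(u)-u=m_+-m_-$. A function from $[0,\infty)$ to $[0,1]$ with integral $m$ has first moment at least $m^2/2$. Therefore
$$2\int_0^1|v-u|\,|f(u,v)|\,dv\ge m_+^2+m_-^2\ge(\varphi(u)-u)^2 .$$
Since $\int\rho^2=4/3$, Cauchy–Schwarz gives
$$s+s'\ge\int_0^1(\varphi(u)-u)^2du\ge\tfrac34s^2 .$$
By symmetry the same holds with $s'^2$. Averaging proves the first inequality in (3).

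For $x\ge-1/3$,
$$\frac1{1+x/3}=1-\frac x3+\frac{x^2/9}{1+x/3}\le1-\frac x3+\frac{x^2}8 .$$
Adding this for $x=s$ and $x=s'$ proves the second inequality. ∎

### D. Proof of Theorem 1

In the two lemmas, expectations are conditional on the history at the start of a block, and a superscript $+$ denotes a value at its end. Let $\bar s_k:=\mathbb E\,s(Y,Y')$, where $Y$ is a run of a leader drawn from $p$ and $Y'$ is an independent run of $k$, both from $w$.

**Lemma 1.** Let $\psi\le\chi<L(w)$. Suppose that $V$ is nondecreasing and that (2) holds for $k$ at $w$ for all $l\in(\chi,L(w)]$. Then
$$\frac B3-c+B\bar s_k\le\mathbb E\big[V(L(w))-V(L(w^+))\big]+B\Pr[L(w^+)\le\chi].$$

*Proof.* For the analysis, extend the main run to length $B$ and call its curve $Y$. Let $Y'$ be the curve of an independent run of $k$ from $w$. Since $X\sim\rho$, we have $\mathbb E\varphi(X)=1/3+\bar s_k$.

Condition on $Y$ and $X$, and put $l:=Y(BX)=L(w^+)$. The quantity $B\varphi(X)$ is at most the time that $Y'$ spends at or above $l$. If $l>\chi$, its expectation is therefore at most $h_k(w,l)\le V(L(w))-V(l)+c$. If $l\le\chi$, it is at most $B$, while $V(L(w))-V(l)\ge0$. Average over $Y$ and $X$. ∎

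**Lemma 2.** In Algorithm 1, the potential
$$\Psi_k:=\frac{3\sqrt K}{\varepsilon}\Big(z_k+\sum_a\frac1{z_a}\Big)$$
starts at $6K/\varepsilon$, is always at least $1$, and satisfies $\mathbb E[\Psi_k^+-\Psi_k]\le\bar s_k$.

*Proof.* The first two claims follow from $z_a=\sqrt K$ and from $z_k+1/z_k\ge2$.

The convex function $\nu\mapsto\nu+\sum_a(z_a+\nu)^{-1}$ is minimized where $\sum_a(z_a+\nu)^{-2}=1$. Thus normalization cannot increase $\Psi_k$, and it suffices to consider the multiplication by $r$.

The expected change of $z_k$ is
$$\frac{\varepsilon}{\sqrt Kz_k}\cdot\frac{z_k\bar s_k}3=\frac{\varepsilon\bar s_k}{3\sqrt K}.$$
The expected change of $\sum_a1/z_a$ is $\varepsilon/\sqrt K$ times
$$\sum_ap_a\,\mathbb E[1/r-1\mid\text{challenger }a].\tag{5}$$
In (5), the leader and the challenger are independent draws from $p$. Their curves are therefore independent and identically distributed. By exchanging them and applying (3), we see that (5) is nonpositive. ∎

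*Proof of Theorem 1.* Choose $k$ and a clock $V$ with $V(L_0)=T$. The two lemmas, with $\chi=\psi$, give
$$\frac B3-c\le\mathbb E\Big[V(L(w))-V(L(w^+))+B\big(\mathbf 1[L(w^+)\le\psi]+\Psi_k-\Psi_k^+\big)\Big].\tag{6}$$
Whether a block is executed is known at its start, so (6) can be summed over the executed blocks up to any deterministic limit. The terms in $V$ sum to at most $T$. Between resets, the indicator equals one at most once and $\Psi_k\ge1$, so the remaining terms sum to at most $6BK/\varepsilon$. The expected duration of a block is at most $B/3+2\varepsilon B$.

a) The number $n$ of executed blocks satisfies $(B/3-c)\mathbb E[n]\le T+6BK/\varepsilon$, by monotone convergence. Also, $\mathbb E[\tau]\le(B/3)(1+6\varepsilon)\mathbb E[n]$. Substitute $B=c/\varepsilon$.

b) First truncate the algorithm after a fixed number of epochs. Let $J$ be the last epoch started, and let $W$ be the sum of $B/3$ over executed blocks. Epoch $j$ has at most $K4^j$ blocks and has $6BK/\varepsilon=6c_0K4^j$. Summing (6) gives
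$$\mathbb E[W]\le T+(c+6c_0)K\,\mathbb E\sum_{j\le J}4^j\le T+8\lambda c_0K\,\mathbb E[4^J].\tag{7}$$
Duels cost at most $2c_0$ per block in expectation. The expected total time is therefore at most
$$T+11\lambda c_0K\,\mathbb E[4^J].\tag{8}$$

If $J\ge2$, epoch $J-1$ was completed, so $W\ge c_0K8^{J-1}/3$. In all cases, $8^J\le8+24W/(c_0K)$. Put $y:=(\mathbb E[8^J])^{1/3}$. Jensen's inequality gives $\mathbb E[4^J]\le y^2$, and (7) then gives
$$y^3\le8+\frac{24T}{c_0K}+192\lambda y^2 .$$
It follows that $y\le(8+24T/(c_0K))^{1/3}+192\lambda$. Substituting into (8) proves the stated bound, uniformly in the truncation. Monotone convergence removes the truncation. ∎

### E. Proof of Theorem 2

Now let $\Psi_k:=(3K/\varepsilon)\ln(1/p_k)$. Since $p_k\ge\varepsilon/K^2$ at all times,
$$0\le\Psi_k\le\Psi_{\max}:=(3K/\varepsilon)\ln(K^2/\varepsilon).$$
After a duel with challenger $a$, the normalizing constant is $1+p_a(1/r-1)$. Using $\ln(1+x)\le x$ and $-\ln(1-\alpha)\le2\alpha$, we obtain
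$$\ln\frac{p_k}{p_k^+}\le\mathbf 1[a=k]\frac s3+p_a\Big(\frac1r-1\Big)+2\alpha .$$
Each challenger has probability $\varepsilon/K$, and (5) is nonpositive. Hence $\mathbb E[\Psi_k^+-\Psi_k]\le\bar s_k+6\varepsilon$.

Fix a schedule and its clock $V$. For a block starting with $L(w)\in(\psi_i,\psi_{i-1}]$, Lemma 1 with $\chi=\psi_i$ gives
$$\frac B3(1-21\varepsilon)\le\mathbb E\Big[V(L(w))-V(L(w^+))+B\big(\mathbf 1[L(w^+)\le\psi_i]+\Psi_{k_i}-\Psi_{k_i}^+\big)\Big].$$
The incumbent's loss never increases, so the blocks of each stage are consecutive. Along every sample path, the expressions in brackets therefore sum to at most $V(L_0)+SB(1+\Psi_{\max})$. As in Theorem 1a),
$$\mathbb E[\tau]\le\frac{1+6\varepsilon}{1-21\varepsilon}\big(V(L_0)+SB(1+\Psi_{\max})\big).$$
The prefactor is at most $1+54\varepsilon$, and $1+\Psi_{\max}\le\frac43\Psi_{\max}$. Take the infimum over schedules and clocks. ∎

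### F. Proof of Theorem 3

For b), use $S+1$ checkpoints with decreasing losses. At each nonfinal checkpoint, one candidate advances to the next in time $c$, while the others spend time $c$ and stay in place. The zero function is a clock for the schedule of advancing candidates. If these are chosen independently and uniformly, each stage needs at least $(K+1)/2$ rounds on average.

For a), rescale time so that $c=1$. A *marked instance* has checkpoints $0,\dots,n$ with losses $L_0=\ell_0>\dots>\ell_n=\psi$, and bits $x_{k,j}$ with $x_{k,n}=1$. A round of $k$ from $i$ *reads* $x_{k,i+1},x_{k,i+2},\dots$ and ends at the first position whose bit is $1$. This reading is only a device for the analysis, since the tuner sees just the final loss.

Equation (1) holds with $\tilde t(k,l)=x_{k,j}/(\ell_{j-1}-\ell_j)$ on $(\ell_j,\ell_{j-1})$, and $\tau_k=\sum_jx_{k,j}$. Aborted rounds reveal nothing, so we may assume that the tuner completes every round.

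Call a tuner *ordinal* if its decisions depend only on its own randomness, its past actions, and the order, including ties, of the losses seen.

**Lemma 3.** For every tuner $A$, every $n$ and every $\zeta>0$, there are losses $\ell_1,\dots,\ell_{n-1}$ and an ordinal tuner $A'$ with bounded running time such that
$$\mathbb E[\tau_A]\ge(1-\zeta)\mathbb E[\tau_{A'}]-\zeta$$
on all marked instances with these losses. If $A$ always continues from its latest checkpoint, so does $A'$.

*Proof.* Fix an integer $m\ge n/\zeta$. A history of fewer than $m$ rounds is determined by its *pattern*, meaning its actions and the order of its losses, together with its set of $d<m$ distinct losses in $(\psi,L_0)$. There are finitely many patterns and next actions.

Take a countably infinite subset of $(\psi,L_0)$. Color each of its $d$-element subsets by the next-action probabilities of $A$ for all patterns with $d$ such losses, rounded to a fine grid. Ramsey's theorem states that every finite coloring of the $d$-element subsets of an infinite set is constant on those of some infinite subset. Apply it successively for $d=1,\dots,m-1$.

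From the resulting set, choose the losses $\ell_j$ and one reference subset of each size $d$. For its first $m$ rounds, $A'$ acts as $A$ would on the same pattern with the reference losses. For a fine enough grid, the two executions can be coupled to agree for $m$ rounds except with probability $\zeta/m$. Hence
$$\mathbb E[\tau_A]\ge\mathbb E\min\{\tau_{A'},m\}-\zeta .$$
Afterwards, $A'$ runs candidate 1 from its best checkpoint and finishes within $n$ more rounds. Thus $\tau_{A'}\le(1+\zeta)\min\{\tau_{A'},m\}$, which proves the claim. ∎

**Lemma 4.** Let $M\ge K$ be an integer, $n:=20M$, and $\Delta:=\frac1{10}(K/M)^{1/3}$. Choose a candidate $a$ uniformly. Draw the bits at positions below $n$ independently, with mean $q:=\frac12-\Delta$ for $a$ and mean $\frac12$ for the others. Then every ordinal tuner with bounded running time satisfies
$$\mathbb E[\tau-\tau_a]\ge K^{1/3}M^{2/3}/80 .$$

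*Proof.* By fixing its randomness, we may assume the tuner is deterministic. Write $P_a$ and $\mathbb E_a$ for the law and expectation given $a$. Note that $q\ge2/5$ and $\mathbb E_a\tau_a=1+q(n-1)$.

*Step 1: The cost of comparisons.* Consider positions below $n$. Call a position *shared* if bits of at least two candidates have been read there, and let $Q$ be the number of distinct bits read at shared positions. Let $J_k$ be the number of distinct bits of $k$ read, and let $O_k$ be the number of ones among them. Let $Z$ count the rounds that end on a previously read bit. Then
$$\tau=1+\sum_kO_k+Z,\qquad\sum_kJ_k\ge n-1+Q/2,$$
where the inequality holds because every position is read at least once.

Whether a bit is ever read is independent of its value. Hence $\mathbb E_aO_a=q\,\mathbb E_aJ_a$, and $\mathbb E_aO_k=\frac12\mathbb E_aJ_k$ for $k\ne a$. It follows that
$$\mathbb E_a\tau=1+q\sum_k\mathbb E_aJ_k+2\Delta\sum_{k\ne a}\mathbb E_aO_k+\mathbb E_aZ .$$
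Let $R_a$ count the rounds, other than the last, that do not use $a$. Since $R_a\le\sum_{k\ne a}O_k+Z$,
$$\mathbb E_a[\tau-\tau_a]\ge\mathbb E_a[Q/5+2\Delta R_a].\tag{9}$$

*Step 2: Only shared positions carry information.* Put
$$Q_0:=\frac K{200\Delta^2}=\tfrac12K^{1/3}M^{2/3}\ge1 .$$
Run the tuner on an infinite array of independent bits, with no target and with mean $\pi_k\in(0,1)$ for candidate $k$. Halt as soon as $M$ rounds are complete or $Q\ge Q_0$, even in the middle of a round. Call this the *early phase*. It ends almost surely. Reading one bit increases $Q$ by at most two, so at its end $Q\le3Q_0$.

The *record* is the partial array of bits read. A position is *idle* if exactly one bit was read there and that bit is $0$. Deleting the idle positions gives the *reduced record* $\omega$.

No round starts or ends at an idle position, and a halt in the middle of a round occurs at a shared position. Thus the rounds that read an idle position are exactly those that read the next position. Every maximal string of idle positions therefore belongs to one candidate and is followed by an unshared $1$ of that candidate.

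Conversely, inserting or deleting such zeros before an unshared $1$ changes neither the order of the checkpoints nor $Q$. It therefore leaves the tuner's actions unchanged. So $\omega$ determines the actions, and the records that reduce to $\omega$ are exactly those obtained by arbitrary insertions of this kind.

The probability of a record is the product of the probabilities of its bits. On summing over insertions, each unshared $1$ of candidate $k$ contributes $\sum_{i\ge0}(1-\pi_k)^i\pi_k=1$. Consequently,
$$\Pr[\omega]=\prod_{\text{bits }x_{k,j}\text{ of }\omega\text{ at shared positions}}\pi_k^{x_{k,j}}(1-\pi_k)^{1-x_{k,j}}.\tag{10}$$

Let $P_0$ have all means equal to $\frac12$. Let $P_a'$ have mean $\frac12+\Delta$ for $a$ and $\frac12$ for the others. If $Q_a$ counts the bits of $a$ read at shared positions, (10) gives
$$P_a(\omega)P_a'(\omega)=P_0(\omega)^2(1-4\Delta^2)^{Q_a}.$$
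For the laws of $\omega$, it follows that
$$\mathrm{KL}(P_0\|P_a)\le\mathrm{KL}(P_0\|P_a)+\mathrm{KL}(P_0\|P_a')=-\ln(1-4\Delta^2)\,\mathbb E_0Q_a\le5\Delta^2\mathbb E_0Q_a .$$
The average over $a$ is at most $15\Delta^2Q_0/K<1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

*Step 3: Conclusion.* Let $\mathcal E_a$ be the event that more than $M/2$ rounds of the early phase use $a$. These events are disjoint and determined by $\omega$. Hence
$$\frac1K\sum_aP_a(\mathcal E_a)\le\frac1K+\frac14\le\frac34 .$$
Each round reads at most $1/q\le5/2$ new bits in expectation. By Markov's inequality, the early phase reads position $n=20M$ with probability at most $1/8$.

So, with probability at least $1/8$ averaged over $a$, the event $\mathcal E_a$ fails and position $n$ is not read. Couple the finite and infinite arrays so that they agree below $n$. On this event the early phase is an initial part of the actual execution, and either $Q\ge Q_0$ or $R_a\ge M/2$. By (9),
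$$\mathbb E[\tau-\tau_a]\ge\tfrac18\min\{Q_0/5,\Delta M\}=K^{1/3}M^{2/3}/80 .\qquad∎$$

*Proof of Theorem 3a).* Let $M:=\lfloor H/(20S)\rfloor$. Then $M\ge K\ge2$ and $M\ge H/(30S)$. Concatenate $S$ independent copies of the instance of Lemma 4, with all bits equal to $1$ at the junctions. The schedule that uses the special candidate of each copy has training time $\tau^\circ\le20MS\le H$, and $T^{(S)}(1)\le\tau^\circ$.

Fix an ordinal tuner with bounded running time. Consider the rounds it starts in one copy before first reaching the end of that copy. They form an execution of a randomized ordinal tuner on that copy: the earlier copies are independent and can be simulated, and the later copies are still untouched. These sets of rounds are disjoint. Lemma 4 therefore gives
$$\mathbb E[\tau-\tau^\circ]\ge\frac{SK^{1/3}M^{2/3}}{80}\ge\frac{(SK)^{1/3}H^{2/3}}{80\cdot30^{2/3}} .$$
Since $80\cdot30^{2/3}<800$, Lemma 3 with small $\zeta$ transfers the bound, with constant $1/800$, to an arbitrary tuner. Some realization of the bits attains at least the average. ∎

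### G. Proof of Proposition 4

a) Fix any decreasing losses on $0,\dots,n$. Simulate the tuner, setting each bit to $1$ when it is first read. Set the bits below position $n$ that are never read to $0$. Every round advances by one position, so $\tau\ge n$. Every round creates at most one new $1$, so $K(\tau^*-1)\le\sum_k(\tau_k-1)\le\tau$.

b) Let $d:=KM+1$ and $n:=Md$. For a uniformly chosen $a$, set $x_{a,j}=1$ exactly when $d$ divides $j$. Set all bits of the other candidates to $1$. Then $\tau^*=M$. Within the first $KM$ rounds, only a round of $a$ can reach a new multiple of $d$. Finishing within that time therefore requires $M$ rounds of $a$.

An ordinal tuner that always continues from its latest checkpoint sees the same strictly decreasing pattern on every instance. Until it finishes, it thus follows a sequence of candidates that does not depend on $a$. Let $\sigma_k$ be the time of the $M$-th occurrence of $k$ in this sequence, capped at $KM$. Then $\tau\ge\sigma_a$, and the $i$-th smallest of the $\sigma_k$ is at least $iM$. Averaging over $a$ gives $\mathbb E[\tau]\ge M(K+1)/2$. Lemma 3 with small $\zeta$ completes the proof. ∎
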